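# Constant Bounds and Facet Coefficients for Single-Row Mixed Integer Programs with Variable Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which coefficients the continuous variables can have in a facet of a single-row mixed 0-1 set with variable upper bounds $0\le x_i\le u_i+v_iy_i$, where $u,v\ge 0$. The continuous variables are normalized to have coefficient 1 in the row. Let $\Delta$ bound the change in the row caused by switching one binary variable while its continuous variable stays at its lower or at its upper bound. We prove that in every nontrivial facet of a full-dimensional hull, the variables whose coefficient is neither zero nor largest satisfy $\sum u_i<\Delta$. For positive $u$ we prove a converse: every nonzero nonnegative rational vector with this property occurs in a facet, with the same $\Delta$, after variables are added and the right hand side is chosen. Then we show that separating a point of the linear relaxation reduces in linear time to separation over a set in which all continuous variables are aggregated or dropped, except for a group with $\sum u_i<2\Delta$. If $u_i\ge\Delta$ for every $i$, two knapsack sets with a single continuous variable suffice.

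Keywords: Mixed integer programming, Polyhedral theory, Lifting

## 1 Introduction

In capacity expansion and production models, a resource often has a base capacity that a binary decision can enlarge. Cutting planes for such models are derived from relaxations consisting of one constraint and the variable upper bounds. Shebalov *et al.* (2013) study the relaxation

$$\sum_{i\in N_1^+}x_i-\sum_{i\in N_1^-}x_i+\sum_{i\in N}b_iy_i\le d,\qquad 0\le x_i\le u_i\pm v_iy_i\quad i\in N,\qquad y\text{ binary},$$

with rational data and with both values of each upper bound nonnegative. We complement $y_i$ whenever its bound has a minus sign, and then replace each $x_i$, $i\in N_1^-$, by its distance to its upper bound. This changes only the signs of the coefficients of $x$ in a valid inequality. After renaming the data we obtain the set $X$ given by

$$\sum_{i\in N}x_i+\sum_{i\in N}b_iy_i\le d \tag{1a}$$

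$$0\le x_i\le c_i(y):=u_i+v_iy_i\qquad i\in N \tag{1b}$$

$$y\text{ binary},$$

where $b_i$ can have either sign. Let $P$ be the convex hull of $X$ and let $n=|N|$. We call $u_i$, which is now the smaller value of the upper bound, the *constant bound* of $x_i$. We write $u(C)=\sum_{i\in C}u_i$, and similarly for other vectors. The following holds throughout.

**Assumption 1.** The data satisfy

1. $u_i\ge0$ and $v_i\ge 0$ for $i\in N$,
2. $|b_i|\le\Delta$ and $|b_i+v_i|\le\Delta$ for $i\in N$, where $\Delta>0$ is rational.

The second condition only defines the parameter $\Delta$. It does not involve $n$, $u$ or $d$.

The case $u=b=0$ is the single node flow set of Padberg *et al.* (1985). Constant bounds appear in Atamtürk *et al.* (2001) and Shebalov and Klabjan (2006). The case $v=0$ is the mixed 0-1 knapsack set of Richard *et al.* (2003a,b), who develop the lifting of continuous variables. They show that it simplifies when the variables fixed at their upper bounds have large coefficients. Marchand and Wolsey (1999) study the knapsack set with a single continuous variable. It is obtained from $X$ by aggregating some continuous variables and dropping the others, a choice that is usually made heuristically (Marchand and Wolsey (2001)).

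The closest results concern sets with constant upper bounds and general integer variables. Magnanti *et al.* (1993) describe the hull for one integer variable, and Atamtürk and Rajan (2002) separate over it in linear time. Dash *et al.* (2016) prove that with $k$ integer variables a facet has at most $2^k-k$ distinct nonzero continuous coefficients. They also show that there is only one for $k=2$ and that there can be more for $k=3$. For divisible integer coefficients, Wolsey and Yaman (2016) prove that the relaxations with a single continuous variable give the hull, and Chen and Dai (2019) give separation algorithms.

Shebalov *et al.* (2013) avoid the nonlinear problem of lifting continuous variables by starting from the polytope with a single free binary variable. The inequalities obtained in this way have continuous coefficients $0$ and $\pm1$. We ask which other coefficients can occur in $P$, and when none can. Our answer differs from the results above in that it assumes nothing about the number of binary variables or about divisibility. It depends only on the size of the constant bounds relative to $\Delta$. In particular, if $P$ is full-dimensional and $u_i\ge\Delta/\rho$ for every $i$, then a facet has at most $\lceil\rho\rceil$ distinct nonzero continuous coefficients, and this is attained for every rational $\rho>0$. The results place no restriction on variables with $u_i=0$. They also leave intact the knapsack structure of the binary variables, so we do not claim a polynomial separation algorithm.

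In Section 2 we prove the necessary condition on facets and apply it to lifting. Section 3 proves the converse for positive constant bounds. In Section 4 we determine from a given point which continuous variables can be aggregated without loss, and we describe $P$ when all constant bounds are at least $\Delta$.

## 2 Coefficients of continuous variables

In this section we consider an inequality

$$\alpha x+\beta y\le\gamma \tag{2}$$

that is valid for $X$. A point of $X$ is *tight* if it satisfies (2) at equality. If $0\le\alpha_i\le1$ for every $i$, we define

$$Z=\{i:\alpha_i=0\},\qquad M=\{i:0<\alpha_i<1\},\qquad T=\{i:\alpha_i=1\},$$

$$L(x,y)=d-by-x(M\cup T),\qquad R(x,y)=\sum_{i\in T}\big(c_i(y)-x_i\big).$$

Both functions are nonnegative on $X$. We call such an inequality *proper* if it has a tight point with $L>0$ and a tight point with $R>0$. Every tight point has the following properties.

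* **(P1)** If $L(x,y)>0$, then $x_i=c_i(y)$ for every $i\in M\cup T$. Otherwise we could set the variables in $Z$ to 0 and increase $x_i$, violating (2).
* **(P2)** If $R(x,y)>0$, then (1a) holds at equality and $x_i=0$ for every $i\in Z\cup M$. Otherwise we could increase a variable in $T$ at the expense of the slack or of $x_i$, violating (2).

### 2.1 An exchange lemma

Exchanging components between two solutions is a standard device in integer programming. Here we first withdraw flow from the constant parts of the bounds, so that it can be put back whatever the binary variables are.

**Lemma 1.** Let (2) be valid with $0\le\alpha\le 1$. Let $(x,y)$ and $(x',y')$ be tight points with $L=L(x,y)>0$ and $R=R(x',y')>0$. Then

$$L+u(M)+\min\{R,u(T)\}\le\Delta. \tag{3}$$

*Proof.* We may assume $x_i=0$ for $i\in Z$. Define $w_i=0$ for $i\in Z$ and $w_i=u_i$ for $i\in M$. For $i\in T$ choose $0\le w_i\le u_i$ with $w(T)=\min\{R,u(T)\}$. Since $x'(T)\le\sum_{i\in T}(c_i(y')-w_i)$, we can redistribute $x'$ within $T$ so that $0\le x'_i\le c_i(y')-w_i$ for $i\in T$. This affects neither tightness nor $R$.

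Let $\tilde x=x-w$. By (P1) and (P2), both $(\tilde x,y)$ and $(x',y')$ satisfy the reduced bounds

$$0\le x_i\le c_i(y)-w_i\qquad i\in N. \tag{4}$$

Their slacks in (1a) are $D=L+w(N)$ and $0$, respectively. Note that $D$ is the left hand side of (3). The numbers

$$\delta_i=(x_i'+b_iy_i')-(\tilde x_i+b_iy_i)$$

sum to $D>0$, so $\delta_j>0$ for some $j$. If $j\in Z$, then $\delta_j=b_j(y_j'-y_j)$. If $j\notin Z$, then $\tilde x_j=c_j(y)-w_j$, and (4) gives $\delta_j\le(b_j+v_j)(y_j'-y_j)$. In both cases $\delta_j\le\Delta$.

Assume that $D>\Delta$. Exchange the pairs $(\tilde x_j,y_j)$ and $(x_j',y_j')$ between the two points. The new points satisfy (4), and their slacks in (1a) are $D_1=D-\delta_j>0$ and $D_2=\delta_j>0$. Hence they belong to $X$. Their left hand sides in (2) sum to $2\gamma-\alpha w$. We consider two cases.

1. Let $w\ne0$, so that $\alpha w>0$. For $h=1,2$ add $\theta_hw$ to the continuous part of the $h$th point, where $\theta_h=\min\{1,D_h/w(N)\}$. Both points stay in $X$. Since $D_1,D_2>0$ and $D_1+D_2>w(N)$, we have $\theta_1+\theta_2>1$. The left hand sides now sum to more than $2\gamma$, which contradicts validity.

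2. Let $w=0$. Then both new points are tight and have positive slack. By (P1), all variables in $T$ are at their upper bounds in both. But $x_i'<c_i(y')$ for some $i\in T$, and the pair $(x'_i,y'_i)$ appears in one of the two points. This is again a contradiction. $\square$

### 2.2 Facet-defining inequalities

We call (2) *nontrivial* if $\alpha\neq0$ and (2) is not a positive multiple of an inequality in (1a)-(1b).

**Theorem 1.** Every proper inequality satisfies

$$u(M)<\Delta. \tag{5}$$

If $P$ is full-dimensional, then every nontrivial facet-defining inequality has $\alpha\ge0$, and it is proper when scaled so that $\max_i\alpha_i=1$.

*Proof.* The first statement follows from Lemma 1, since $L>0$.

Consider a nontrivial facet. If $\alpha_i<0$, then all tight points have $x_i=0$ and the facet is $x_i\ge0$. Hence $\alpha\ge0$ and we can scale. Since the facet is not (1a), some tight point has positive slack, and thus $L>0$. For $i\in T$ the facet is not $x_i\le c_i(y)$, so some tight point has $R>0$. $\square$

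**Example.** Let $X$ be given by

$$x_1+x_2+x_3+x_4+3y_1-y_2\le8,\qquad 0\le x_1,x_3,x_4\le3,\qquad 0\le x_2\le1+2y_2,$$

where we omit $y_3$ and $y_4$. We take $\Delta=3$. Fix $x_3=3$ and $x_4=0$. For the four values of $(y_1,y_2)$, the points $(x_1,x_2,y_1,y_2)$ that maximize $x_1+\frac12x_2$ are

$$(3,1,0,0),\quad(2,0,1,0),\quad(3,3,0,1),\quad(3,0,1,1).$$

They are affinely independent and satisfy

$$x_1+\tfrac12x_2+\tfrac32y_1-y_2\le\tfrac72 \tag{6}$$

at equality, so (6) defines a facet of the restricted polytope. The first point has $L=1$, the second has $R=1$, and $u(M)=1$. Thus (3) holds at equality. $\square$

### 2.3 Lifting of continuous variables

Suppose we fix a binary variable, or fix a continuous variable by $x_k=0$ or by $x_k=c_k(y)$. Substitution gives a set of the form (1) with the same $\Delta$. An absent continuous variable is represented by $u_k=v_k=0$ and an absent binary variable by $b_k=v_k=0$. The constant bounds of the free variables do not decrease. Hence Theorem 1 applies at every step of a lifting sequence.

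Consider a proper inequality for the set in which $x_k$ is fixed, and assume $u_k>0$. If $x_k$ is fixed at 0, then the coefficient 0 is valid, and a tight point with positive slack excludes a larger one. This is the situation of Theorem 2 in Shebalov *et al.* (2013). If $x_k$ is fixed at $c_k(y)$, then the lifting coefficient is the smallest $\alpha_k$ for which

$$\sum_{i\ne k}\alpha_ix_i+\beta y+\alpha_k\big(x_k-c_k(y)\big)\le\gamma \tag{7}$$

is valid for $X$. For $v=0$ the next statement is close to the results of Richard *et al.* (2003b), and we do not claim that case as new.

**Corollary 1.** In this setting $\alpha_k\ge1$. If the inequality being lifted satisfies $u(M\cup T)\ge\Delta$, then $\alpha_k=1$.

*Proof.* Take a tight point with $R>0$ and move a small amount from $x_k$ to a variable in $T$ that is below its upper bound. This shows $\alpha_k\ge1$.

Validity of (7) needs to be checked only at the finitely many vertices of $P$. By minimality of $\alpha_k$, inequality (7) therefore has a tight point with $x_k<c_k(y)$. Assume $\alpha_k>1$ and divide (7) by $\alpha_k$. The old tight point with $L>0$ is still tight, so the result is proper. Its variables with coefficients strictly between 0 and 1 are those of $M\cup T$. Theorem 1 gives $u(M\cup T)<\Delta$. $\square$

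Each of these lifting steps preserves properness up to scaling, and so does lifting a binary variable. Suppose that $u_i\ge\Delta/\rho$ for every $i$, that variables are fixed as above, and that we start from a proper inequality. After $j$ liftings from an upper bound we have $u(M\cup T)\ge(j+1)\Delta/\rho$. Hence in any lifting order at most $\lceil\rho\rceil-1$ continuous coefficients require solving the nonlinear lifting problem.

**Example (continued).** For (6) we have $u(M\cup T)=4\ge\Delta$. Hence $\alpha_3=1$ and $\alpha_4=0$, and we obtain

$$x_1+\tfrac12x_2+x_3+\tfrac32y_1-y_2\le\tfrac{13}2. \tag{8}$$

$\square$

## 3 Facets with prescribed coefficients

In this section we show that, for positive constant bounds, (5) is the only restriction that $u$ and $\Delta$ place on a nonnegative rational vector $\alpha$.

**Theorem 2.** Let $(u_i,v_i,b_i)$, $i\in N$, satisfy Assumption 1 and $u_i>0$. Let $\alpha\ge0$ be rational with $\max_i\alpha_i=1$ and $u(M)<\Delta$, and let $r$ be the number of its distinct nonzero values. Then we can add $6r-2$ pairs $(x_j,y_j)$ and choose $d$ so that the following hold.

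1. The new pairs have $v_j=0$, $0<b_j\le\Delta$, and arbitrarily prescribed positive constant bounds.
2. The resulting polytope is full-dimensional. It has a nontrivial facet in which $x_i$ has coefficient $\alpha_i$ for $i\in N$ and every new continuous variable has coefficient 0.

*Proof.* We fix $y_i=0$ for $i\in N$ and lift these variables at the end.

*Construction.* Let $\pi_0=0$, let $\pi_1<\dots<\pi_r=1$ be the nonzero values of $\alpha$, and let $N_k=\{i\in N:\alpha_i=\pi_k\}$. Since $u(M)<\Delta$ and $u(N_r)>0$, there is a rational $t_1>0$ with

$$t_1+u(M)<\Delta<t_1+u(M)+u(N_r).$$

Define $t_0=-\infty$ and $t_{k+1}=t_k+u(N_k)$ for $1\le k\le r$. Let $s_0=0$, $s_r=\Delta$, and $s_k=(t_k+t_{k+1})/2$ for $0<k<r$. Then $t_k<s_k<t_{k+1}$ for $0\le k\le r$. The function

$$\varphi(z)=\sum_{k=1}^r(\pi_k-\pi_{k-1})\max\{0,z-t_k\}$$

is convex, has slope $\pi_k$ between $t_k$ and $t_{k+1}$, and satisfies $\varphi(0)=0$.

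Let $E$ be the edge set of a multigraph on the nodes $0,\dots,r$. It has four copies of $\{k-1,k\}$ for $1\le k\le r$ and one copy of $\{k-1,k+1\}$ for $0<k<r$. The new binary variables are $y_e$ for $e\in E$ and $\hat y_k$ for $0<k<r$, so there are $6r-2$ of them. Let $\varepsilon>0$ be a small rational number, to be chosen below. For $e=\{k,l\}$ define

$$b_e=\Delta-\varepsilon(\pi_k+\pi_l),\qquad\beta_e=\varphi(\Delta)-\varepsilon(\pi_k\pi_l+3).$$

Let $g_k=(\pi_k-\pi_{k-1})(\pi_{k+1}-\pi_k)$ for $0<k<r$ and $g_0=g_r=0$. Constraint (1a) is

$$\sum_i x_i+\sum_{e\in E}b_ey_e+\sum_{k=1}^{r-1}s_k\hat y_k\le d:=2\Delta+t_{r+1},$$

where the first sum includes the new continuous variables. We show that

$$\sum_{i\in N}\alpha_ix_i+\sum_{e\in E}\beta_ey_e+\sum_{k=1}^{r-1}\big(\varphi(s_k)-\varepsilon(2\pi_k^2+g_k)\big)\hat y_k\le\sum_{i\in N}\alpha_iu_i+2\varphi(\Delta)-6\varepsilon \tag{9}$$

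defines a facet.

*Validity.* Describe a binary vector by $J=\{e:y_e=1\}$ and $I=\{k:\hat y_k=1\}$, and let $z=b(J)+s(I)-2\Delta$. The vector is feasible if and only if $z\le t_{r+1}$. Filling $N_r,N_{r-1},\dots$ in this order shows that the maximum of $\alpha x$ is then $\sum_{i\in N}\alpha_iu_i-\varphi(z)$. Hence the smallest slack in (9) is

$$G(I,J)=\varphi(z)+2\varphi(\Delta)-6\varepsilon-\beta(J)-\sum_{k\in I}\big(\varphi(s_k)-\varepsilon(2\pi_k^2+g_k)\big).$$

We say that $(I,J)$ has

* *type* 0 if $I=\emptyset$ and $|J|=2$,
* *type* $k$, for $0<k<r$, if $I=\{k\}$ and $|J|=2$,
* *type* $r$ if $I=\emptyset$ and $|J|=3$.

First we show that for $\varepsilon=0$ every $(I,J)$ without a type has $G>0$. Define $\psi$ by $\psi=\varphi$ on $[0,\Delta]$ and $\psi(z+\Delta)=\psi(z)+\varphi(\Delta)$ for all real $z$. For $0\le a\le a'\le\Delta$ and $\theta=\min\{a,\Delta-a'\}$, convexity gives

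$$\varphi(a)+\varphi(a')\le\varphi(a-\theta)+\varphi(a'+\theta)=\psi(a+a').$$

Thus $\psi$ is superadditive on $\mathbb R$. The inequality is strict for $a=s_k$ and $a'=s_l$ with $0<k<l<r$, since then $\theta>0$ and $\pi_k<\pi_l$. The slopes of $\psi$ lie in $[0,1]$. The slope is 1 immediately to the left of 0, and it is 0 immediately to the right of $\Delta$. Since $\varphi$ has slope 0 on $(-\infty,0]$ and slope 1 on $[\Delta,\infty)$, we have $\psi<\varphi$ outside $[0,\Delta]$. Therefore, for $\varepsilon=0$,

$$(|J|-2)\varphi(\Delta)+\sum_{k\in I}\varphi(s_k)\le\psi(z)\le\varphi(z),$$

which says that $G\ge0$. Equality requires $|I|\le1$ and $0\le z\le\Delta$, and then $(I,J)$ has a type.

Now choose $\varepsilon>0$ so small that every $b_e$ is positive, $G>0$ still holds for every $(I,J)$ without a type, and $t_k<z<t_{k+1}$ for every $(I,J)$ of type $k$. For type $k$ we then have $\varphi(z)=\varphi(s_k)+\pi_k(z-s_k)$. Substitution gives, for every $0\le k\le r$,

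$$G(I,J)=\varepsilon\Big(g_k+\sum_{\{l,m\}\in J}(\pi_k-\pi_l)(\pi_k-\pi_m)\Big). \tag{10}$$

The term of an edge is 0 if the edge contains $k$, it is $-g_k$ for the single edge $\{k-1,k+1\}$, and it is positive otherwise. Hence $G\ge0$ and (9) is valid.

*Facet property.* The restricted polytope is full-dimensional, since all constant bounds are positive and every binary coefficient is smaller than $d$. By (10), $G=0$ for the following vectors of type $k$. If $k\in\{0,r\}$, then all edges of $J$ contain $k$. If $0<k<r$, then $J$ consists of $\{k-1,k+1\}$ and any edge containing $k$. Every node lies on at least four edges. Hence for any two edges $e,e'$ containing $k$ there are two such vectors that differ only by the exchange of $e$ and $e'$.

Let $\alpha'x+\beta'y=\gamma'$ hold at all tight points. For type 0, constraint (1a) has slack after $N_1,\dots,N_r$ are filled. Thus $\alpha'$ vanishes on $N_0$ and on the new continuous variables. For type $k\ge1$, the amount $t_{k+1}-z\in(0,u(N_k))$ can be distributed arbitrarily within the bounds of $N_k$. Thus $\alpha'$ has a constant value $\pi_k'$ on $N_k$. Let $\pi_0'=0$.

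Exchanging edges at node $k$ shows that there is a number $\lambda_k$ with

$$\beta'_e-\pi_k'b_e=\lambda_k\qquad\text{for every edge } e\text{ containing }k. \tag{11}$$

Therefore $\lambda_k-\lambda_l=(\pi_l'-\pi_k')b_e$ for $e=\{k,l\}$. Summing these equations around the triangle $k-1,k,k+1$ and dividing by $\varepsilon$, we obtain

$$(\pi_k'-\pi_{k-1}')(\pi_{k+1}-\pi_k)=(\pi_{k+1}'-\pi_k')(\pi_k-\pi_{k-1})\qquad 0<k<r.$$

Hence $\alpha'$ is a multiple of $\alpha$. After subtracting this multiple of (9), written as an equation, we may assume $\alpha'=0$. By (11) and connectedness, all $\beta_e'$ have a common value $\lambda$. Types 0 and $r$ give $2\lambda=\gamma'=3\lambda$, so $\lambda=\gamma'=0$. Type $k$ then shows that the coefficient of $\hat y_k$ is 0. Thus (9) defines a facet of the restricted polytope.

Finally we lift $y_i$, $i\in N$, one by one. Since $b_i\le\Delta<d$, each lifting problem is feasible. Each step therefore raises the dimension of the polytope and of the face by one, and it leaves $\alpha$ unchanged. The resulting facet is nontrivial: it has a tight point of type 0 with slack in (1a), and a tight point of type $r$ at which every variable in $N_r$ is below its upper bound. $\square$

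**Corollary 2.** Let $\rho>0$ be rational. Over all full-dimensional $P$ with $u_i\ge\Delta/\rho$ for every $i$, the maximum number of distinct nonzero continuous coefficients in a facet is exactly $\lceil\rho\rceil$.

*Proof.* Trivial facets have at most one such value. For the others, Theorem 1 gives $|M|<\rho$, so there are at most $|M|+1\le\lceil\rho\rceil$ values. To attain the bound, apply Theorem 2 with $n=\lceil\rho\rceil$, $\alpha_i=i/n$, and all constant bounds equal to $\Delta/\rho$. $\square$

## 4 Aggregation of continuous variables

Theorem 1 limits the set $M$, but it does not say which variables belong to $T$ and which to $Z$. In this section we show that the point to be separated decides this for all but a small group of variables. We do not assume that $P$ is full-dimensional.

### 4.1 The relaxations

Let $Q$ be the linear relaxation of $X$. For disjoint $C,K\subseteq N$, let $X(C,K)$ be the set of $(\sigma,x_K,y)$ satisfying

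$$\begin{aligned}
&x(K)+\sum_{i\in C}c_i(y)+by\le d+\sigma\\
&0\le x_i\le c_i(y)\qquad i\in K\\
&\sigma\ge0,\quad y\text{ binary}.
\end{aligned}$$

The *image* of $(x,y)$ is $(\sigma,x_K,y)$ with $\sigma=\sum_{i\in C}(c_i(y)-x_i)$. Thus the continuous variables in $C$ are aggregated, those in $K$ are kept, and the others are dropped. The set $X(C,\emptyset)$ is the knapsack set with a single continuous variable of Marchand and Wolsey (1999).

Let $P(C,K)$ be the set of points of $Q$ whose image lies in the convex hull of $X(C,K)$. Then

$$P\subseteq P(C,K)\subseteq P(C',K')\qquad\text{if }C\subseteq C'\text{ and }C'\cup K'\subseteq C\cup K. \tag{12}$$

The first inclusion holds because the image of $X$ lies in $X(C,K)$. For the second, add $\sum_{i\in C'\setminus C}(c_i(y)-x_i)$ to $\sigma$ and delete the $x_i$ with $i\notin K'$. This affine map sends $X(C,K)$ into $X(C',K')$ and images to images.

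### 4.2 Selecting a relaxation

Let $(x^*,y^*)\in Q$. Denote the distances of $x_i^*$ to its two bounds by $p_i=x_i^*$ and $q_i=c_i(y^*)-x_i^*$. We define two sets. Ties are broken by index, and a ratio with $u_i=0$ is $+\infty$.

* Order $N$ by nonincreasing $q_i/u_i$. Let $A$ be the longest initial segment with $\sum_{i\in A}\min\{p_i,u_i\}<\Delta$.
* Order $N$ by nonincreasing $p_i/u_i$. Let $B$ be the longest initial segment with $\sum_{i\in B}\min\{q_i,u_i\}<\Delta$.

Both sets can be found with $\mathcal O(n)$ operations by repeated median finding, as in Balas and Zemel (1980). Since $p_i+q_i\ge u_i$, we have $\min\{p_i,u_i\}+\min\{q_i,u_i\}\ge u_i$. Therefore

$$u(A\cap B)<2\Delta. \tag{13}$$

**Theorem 3.** Let $(x^*,y^*)\in Q$.

a) If $(x^*,y^*)\notin P$, then there are disjoint sets $C,K$ with $N\setminus A\subseteq C$, $C\cup K\subseteq B$ and $u(K)<\Delta$ such that $(x^*,y^*)\notin P(C,K)$.

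b) $(x^*,y^*)\in P$ if and only if $(x^*,y^*)\in P(N\setminus A,A\cap B)$.

*Proof.* Statement b) follows from a) and (12), so we prove a).

Choose a rational $U\ge\Delta$ with $by+\sum_{i\in N}c_i(y)\le d+U$ for every binary $y$. Let $X^+$ be obtained from $X$ by adding a variable $0\le x_0\le U$ to (1a) and replacing $d$ by $d+U$. This set has the form (1) with $u_0=U$ and the same $\Delta$. Set $x_0^*=U$ and $q_0=0$. Since $P$ is the face $x_0=U$ of the convex hull of $X^+$, the extended point is outside this hull.

Let $(x^h,y^h)$ be the vertices of the hull, and consider the linear program

$$\eta=\min\Big\{\sum_i\xi_i:\ \sum_h\mu_hx^h+\xi\ge x^*,\ \ \sum_h\mu_hy^h=y^*,\ \ \sum_h\mu_h=1,\ \ \mu,\xi\ge0\Big\}.$$

It is feasible, because $(0,y)\in X^+$ for every binary $y$. An optimal dual solution is an inequality (2) that is valid for $X^+$, has $0\le\alpha\le1$, and satisfies $\alpha x^*+\beta y^*-\gamma=\eta$. We use $Z,M,T$ and the functions $L,R$ for this inequality and the set $X^+$.

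Take an optimal primal solution and discard the points with $\mu_h=0$. If $\sum_h\mu_hx_i^h>x_i^*$, then $\xi_i=0$, and we scale down the $i$th coordinates of all $x^h$ until equality holds. The points remain in $X^+$, and now $\sum_h\mu_hx^h=x^*-\xi$. In particular $\eta>0$. We have

$$\eta=\alpha\xi+\sum_h\mu_h(\alpha x^h+\beta y^h-\gamma)\le\sum_i\xi_i=\eta.$$

Hence every $(x^h,y^h)$ is tight, and $\xi_i=0$ for $i\notin T$. Since $(x^*,y^*)$ satisfies (1a), it follows that

$$\sum_h\mu_hL(x^h,y^h)\ge p(Z)+\eta,\qquad\sum_h\mu_hR(x^h,y^h)=q(T)+\eta.$$

Let $\bar L$ be the largest value of $L(x^h,y^h)$, and let $\mu_L$ be the total weight of the points with $L(x^h,y^h)>0$. Define $\bar R$ and $\mu_R$ in the same way. All four numbers are positive, and

$$p(Z)<\mu_L\bar L\le\bar L,\qquad q(T)<\mu_R\bar R\le\bar R. \tag{14}$$

For $i\notin Z$, (P1) gives $x_i^h\ge u_i$ whenever $L(x^h,y^h)>0$. For $i\notin T$, we have $\xi_i=0$, and (P2) gives $c_i(y^h)-x_i^h\ge u_i$ whenever $R(x^h,y^h)>0$. Averaging yields

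$$p_i\ge\mu_Lu_i\quad\text{for }i\in N\setminus Z,\qquad q_i\ge\mu_Ru_i\quad\text{for }i\notin T. \tag{15}$$

Since $q_0=0$, we have $0\in T$, and thus $u(T)\ge\Delta$. The minimum in (3) is smaller than $\Delta$, so Lemma 1 gives

$$\bar L+u(M)+\bar R\le\Delta. \tag{16}$$

The set $A'=\{i\in N:q_i\ge\mu_Ru_i\}$ is an initial segment of the first order. By (14), $u(A'\cap T)\le q(T)/\mu_R<\bar R$. Therefore

$$\sum_{i\in A'}\min\{p_i,u_i\}\le p(Z)+u(M)+u(A'\cap T)<\bar L+u(M)+\bar R\le\Delta.$$

Hence $A'\subseteq A$, and (15) gives $N\setminus A\subseteq T$.

Similarly, $B'=\{i\in N:p_i\ge\mu_Lu_i\}$ is an initial segment of the second order, and $u(B'\cap Z)\le p(Z)/\mu_L<\bar L$. Therefore

$$\sum_{i\in B'}\min\{q_i,u_i\}\le u(B'\cap Z)+u(M)+q(T)<\Delta.$$

Hence $B'\subseteq B$, and (15) gives $N\setminus Z\subseteq B$.

Let $C=T\setminus\{0\}$ and $K=M$. We have shown the two inclusions, and $u(K)<\Delta$ by (16). The image of $(x^*,y^*)$ violates

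$$U-\sigma+\sum_{i\in C}c_i(y)+\sum_{i\in K}\alpha_ix_i+\beta y\le\gamma \tag{17}$$

by $\eta$. It remains to show that (17) is valid for $X(C,K)$. Given a point of this set, put $x_0=\max\{0,U-\sigma\}$, $x_i=c_i(y)$ for $i\in C$, and $x_i=0$ for $i\in Z$. The result belongs to $X^+$, where for $\sigma>U$ we use the choice of $U$. Now (2) and $x_0\ge U-\sigma$ give (17). $\square$

If $u_i\ge\Delta/\rho$ for every $i$, then by (13) the relaxation in b) has at most $\lceil2\rho\rceil$ continuous variables, however large $n$ is. Any inequality that separates the image from this relaxation gives a cut for $P$ after substituting for $\sigma$.

**Example (continued).** Let $x^*=(3,1,3,0)$ and $y_1^*=y_2^*=\frac12$. Then $q=(0,1,0,3)$, $A=\{2,4\}$ and $B=\{1,2,3\}$. We aggregate $x_1$ and $x_3$, drop $x_4$, and obtain the constraint $x_2+3y_1-y_2\le2+\sigma$. The image violates $\frac12x_2+\frac32y_1-y_2\le\frac12+\sigma$, which is (8). $\square$

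The factor 2 in (13) is best possible for rules of this kind.

**Proposition 1.** Consider a rule that chooses $(C,K)$ from $u,v,b,\Delta,p,q$ and the slack of $(x^*,y^*)$ in (1a) alone. Assume that $(x^*,y^*)\notin P(C,K)$ whenever $(x^*,y^*)\in Q\setminus P$. Then for every $\kappa<2$ there is an instance in which the rule returns $u(K)>\kappa\Delta$.

*Proof.* Choose a rational $a>0$ with $\kappa\Delta<2a<2\Delta$. Choose a rational $\varepsilon>0$ with $\varepsilon\Delta\le a<(1-\varepsilon)\Delta$. Consider

$$x_1+x_2+\Delta y_2\le d,\qquad0\le x_1\le2a,\qquad0\le x_2\le\Delta,$$

with $x^*=(a,\Delta)$ and $d=a+\Delta+\Delta y_2^*$. The rule receives the same input in the following two cases.

1. Let $y_2^*=\varepsilon$. Then $d<2\Delta$, so every point of $P$ with $x_2=\Delta$ has $y_2=0$. Hence $(x^*,y^*)\notin P$. If $1\in C$, then the image has $\sigma^*\ge a\ge\varepsilon\Delta$. It is a convex combination of two points of $X(C,K)$, obtained by changing $(\sigma,y_2)$ to $(\sigma^*-\varepsilon\Delta,0)$ and to $(\sigma^*+(1-\varepsilon)\Delta,1)$. Thus the rule must choose $1\notin C$.

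2. Let $y_2^*=1-\varepsilon$. Then $d>2a+\Delta$, so every point of $P$ satisfying (1a) at equality has $y_2=1$. Hence $(x^*,y^*)\notin P$. If $1\notin C\cup K$, then the image has slack at least $a\ge\varepsilon\Delta$, so $y_2$ can be changed to 0 and to 1 without losing feasibility. Thus the rule must choose $1\in C\cup K$.

Therefore $1\in K$ and $u(K)\ge2a$. $\square$

### 4.3 The convex hull for large constant bounds

**Theorem 4.** If $u_i\ge\Delta$ for every $i\in N$, then

$$P=\bigcap_{C\subseteq N}P(C,\emptyset). \tag{18}$$

Moreover, a point of $Q$ belongs to $P$ if and only if it belongs to $P(N\setminus A,\emptyset)$ and to $P(B,\emptyset)$, where $A$ and $B$ are computed from this point.

*Proof.* By (12), $P$ is contained in every $P(C,\emptyset)$. Consider a point of $Q\setminus P$, and let $C,K$ be given by Theorem 3a). Since $u(K)<\Delta$, we have $K=\emptyset$. We also have $N\setminus A\subseteq C\subseteq B$, and $|A\cap B|\le1$ by (13). Hence $C=N\setminus A$ or $C=B$. $\square$

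The threshold $\Delta$ cannot be lowered, even for a single variable. For any rational $0<u_1<\Delta$, apply Theorem 2 with $N=\{1,2\}$, $\alpha=(\frac12,1)$, and all other constant bounds equal to $\Delta$. The resulting full-dimensional polytope has a facet with two distinct nonzero continuous coefficients. Each $P(C,\emptyset)$ is described by finitely many inequalities with at most one such value, so (18) fails.
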